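# Small Denominators Cannot Repair the Chordal Graph Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

The chordal graph polytope over $n$ nodes is described by one lower bound and by inequalities assigned to the points of a *dual polyhedron*. The zero-one points give the *clutter inequalities*, which were conjectured to suffice until Studený, Cussens and Kratochvíl found a half-integral counter-example. We determine how much is lost by using only the points with denominator at most $q$. For the minimization of a non-decreasing cost function, the resulting relaxation is always within a factor $1+(n-1)/q$ of the optimum. Our main result is that this is asymptotically sharp: the worst-case factor is $(1+o(1))\,n/q$ as $q/n\to0$. For the clutter inequalities it is $n-O(n^{2/3})$. For every $\varepsilon>0$ there is $\delta>0$ such that, if $q\le\delta n$, a factor $(1-\varepsilon)n/q$ remains even after adding all valid inequalities that involve at most $\delta n$ nodes. Under every fixed clique size limit of at least three, a gap of order $n/q$ also occurs for the negative log-likelihood of suitable data with many-valued variables.

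**Keywords:** Learning decomposable models; chordal graph polytope; dual polyhedron; clutter inequalities; integrality gap.

## 1. Introduction

This paper concerns the accuracy of linear programming bounds in structural learning of *decomposable models*, the graphical models given by chordal graphs (Lauritzen, 1996). When graphs are encoded by characteristic imsets, the usual scores become affine functions. Learning then amounts to optimization over the *chordal graph polytope* $D_N$, where $N$ is a set of $n$ nodes. An integer programming solver replaces $D_N$ by a relaxation and relies on the two optima being close.

Studený and Cussens (2017) showed that the *clutter inequalities* define facets of $D_N$, and conjectured that these and one lower bound describe it completely. Studený, Cussens and Kratochvíl (2020, 2021) then introduced a *dual polyhedron* $\mathsf P$. Each of its points gives a valid inequality, and its zero-one points give the clutter inequalities. They refuted the conjecture for $n=6$ by a point of $\mathsf P$ with components $0$, $\frac12$ and $1$.

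This leaves open whether the conjecture is nearly true. The clutter inequalities might still approximate $D_N$ well. Failing that, one might add the half-integral points of $\mathsf P$, or all points with small denominators, or all facets of the polytopes over small subsets of $N$.

We show that these repairs, even taken together, do not give a constant-factor approximation. Let $\Gamma(n,q)$ be the worst-case ratio, over non-decreasing cost functions, between the true minimum and the bound obtained from all points of $\mathsf P$ with denominator at most $q$. We prove that

$$
(1-o(1))\,\frac nq\;\le\;\Gamma(n,q)\;\le\;1+\frac{n-1}{q},
$$

where the upper bound always holds and the lower bound holds as $q/n\to0$. Thus, denominators of order $n$ are necessary and sufficient for a constant-factor guarantee. The order $n/q$ is already attained in maximum likelihood learning with cliques of size three. For cliques of size two there is no gap.

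We know of no earlier lower bound on this gap beyond the inequality $\Gamma(6,1)>1$ given by the counter-example. Other work has dealt with the edges of $D_N$ (Linusson and Restadh, 2023) and with facets of related polytopes for Bayesian networks (Coons et al., 2026). Srebro (2003) proved that maximum likelihood learning with cliques of size three is NP-hard. Our bounds are unconditional, and the relaxations they cover need not be efficiently solvable.

Several of our tools come from elsewhere. Comparing classes of inequalities by a worst-case ratio follows Goemans (1995). Related hierarchies of simple inequalities have been studied for covering and knapsack problems (Bienstock and Zuckerberg, 2006; Faenza et al., 2018). We use the graphs of Erdős (1962), which are easy to colour locally but have no large independent set. Arora et al. (2006) used graphs of this kind against whole classes of inequalities for vertex cover. Our data sets rely on secret sharing (Shamir, 1979), in the spirit of the parity constructions of Dasgupta (1999) and Srebro (2003).

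### 1.1 Content of this paper

Section 2 fixes the notation and states the known facts we need. Section 3 defines the relaxations, proves the upper bound, treats the clutter inequalities by an explicit example, and states the main theorem, whose proof is in Appendix A. Section 4 gives the result on likelihood, proved in Appendix B.

## 2. Basic concepts

Let $N$ be a set of $n\ge2$ nodes. We write $i$ for the singleton $\{i\}$. All set functions $\mu:\mathcal P(N)\to\mathbb R$ are assumed to satisfy $\mu(\emptyset)=0$, and we put
$$\mu(B\mid A):=\mu(A\cup B)-\mu(A).$$
A *cost function* is a set function that is non-decreasing with respect to inclusion. A *filter* is a set system closed under supersets. A *complex* is a set system that is closed under subsets and contains all singletons.

### 2.1 Chordal graphs and their costs

The *characteristic imset* $\mathsf c_G$ of a chordal graph $G$ over $N$ is the indicator of its non-empty complete sets. We mostly use the equivalent coordinates $\mathsf m$ determined by
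$$\mathsf c(S)=\sum_{T\supseteq S}\mathsf m(T)\qquad\text{for }\emptyset\ne S\subseteq N.$$
In these coordinates, $D_N$ is the convex hull of the vectors $\mathsf m_G$.

Put $\langle\mathsf m,\mu\rangle:=\sum_{T\ne\emptyset}\mathsf m(T)\mu(T)$. We often define a vector $\mathsf m$ by writing down this linear form in $\mu$. If $\chi_S$ is the indicator of the supersets of $S$, then $\mathsf c(S)=\langle\mathsf m,\chi_S\rangle$. The polytope $D_N$ lies in the affine space
$$\mathsf A:=\{\mathsf m:\ \langle\mathsf m,\chi_i\rangle=1\text{ for all }i\in N\}.$$

We call $\langle\mathsf m_G,\mu\rangle$ the *cost* of $G$. By (Studený and Cussens, 2017, Lemma 3),

$$
\langle\mathsf m_G,\mu\rangle=\sum_{C}\mu(C)-\sum_{S}\nu_G(S)\,\mu(S),\tag{1}
$$

where $C$ runs over the (maximal) cliques and $S$ over the separators, which have multiplicities $\nu_G(S)$.

A graph is chordal iff it can be built by adding nodes one at a time, each new node $i$ being joined to a complete, possibly empty, set $\mathrm{pa}(i)$ of earlier nodes (Lauritzen, 1996). For any such construction,

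$$
\langle\mathsf m_G,\mu\rangle=\sum_{i\in N}\mu(i\mid\mathrm{pa}(i)).\tag{2}
$$

Indeed, (2) holds for the basis functions $\chi_S$, because a non-empty complete set has exactly one last node. Finally, for a cost function $\mu$,

$$
\langle\mathsf m_G,\mu\rangle\ge\mu(C)\qquad\text{for every complete set }C\text{ of }G.\tag{3}
$$

To see this, root a junction tree at a clique containing $C$, and pair every separator in (1) with the clique below it.

Given a complex $\mathcal K$, a *$\mathcal K$-graph* is a chordal graph whose complete sets all lie in $\mathcal K$. A vector $\mathsf m$ is *supported by* $\mathcal K$ if it vanishes outside $\mathcal K$.

### 2.2 The dual polyhedron

We use the following facts from (Studený et al., 2020, Definition 3, Lemma 4 and Theorem 5). The dual polyhedron $\mathsf P$ is the polytope of all cost functions $\lambda$ such that $\lambda(N)=1$ and $\langle\mathsf m_G,\lambda\rangle\ge1$ for every chordal graph $G$. One has

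$$
D_N=\{\mathsf m\in\mathsf A:\ \mathsf m(N)\ge0\text{ and }\langle\mathsf m,\lambda\rangle\ge1\text{ for all }\lambda\in\mathsf P\}.\tag{4}
$$

The zero-one points of $\mathsf P$ are the indicators $1_{\mathcal F}$ of those filters $\mathcal F$ that contain a singleton but not the empty set. Their inequalities are the *clutter inequalities*.

## 3. The gap left by small denominators

The *denominator* of a rational point $\lambda\in\mathsf P$ is the least positive integer $p$ for which $p\lambda$ is integer-valued. It is the right-hand side of the integer inequality $\langle\mathsf m,p\lambda\rangle\ge p$.

**Definition 1 (relaxations and their gap)** For an integer $q\ge1$, let $R_q$ be the set obtained from (4) by keeping only the points $\lambda\in\mathsf P$ with denominator at most $q$. Its *gap* $\Gamma(n,q)$ is given by
$$
1/\Gamma(n,q):=\inf\{\langle\mathsf m,\lambda\rangle:\ \mathsf m\in R_q,\ \lambda\in\mathsf P\}.
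$$

The points kept need not be vertices of $\mathsf P$. One has $R_1\supseteq R_2\supseteq\dots\supseteq D_N$ and $\Gamma(n,q)\ge1$. The chordal graph conjecture asserted that $\Gamma(n,1)=1$.

**Lemma 2 (from cost functions to the dual polyhedron)**

(a) *If $\mathsf m\in R_1$ and $\mu$ is a cost function, then $\langle\mathsf m,\mu\rangle\ge0$.*

(b) *Let $\mu$ be a cost function and $\mathcal K$ a complex such that every $\mathcal K$-graph costs at least $\tau>0$. Put $\lambda(T):=\min\{\mu(T)/\tau,1\}$ for $T\in\mathcal K$, and $\lambda(T):=1$ otherwise. Then $\lambda\in\mathsf P$, and $\langle\mathsf m,\lambda\rangle\le\langle\mathsf m,\mu\rangle/\tau$ for every $\mathsf m\in R_1$ supported by $\mathcal K$.*

**Proof** (a) By passing to level sets, we may assume that $\mu=1_{\mathcal F}$ for a non-empty filter $\mathcal F$ with $\emptyset\notin\mathcal F$. For $i\in N$, let $\mathcal F_i$ be the filter of sets containing $i$. Then
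$$1_{\mathcal F}+\chi_i=1_{\mathcal F\cup\mathcal F_i}+1_{\mathcal F\cap\mathcal F_i}.$$
The clutter inequality for $\mathcal F\cup\mathcal F_i$ gives $\langle\mathsf m,1_{\mathcal F}\rangle\ge\langle\mathsf m,1_{\mathcal F\cap\mathcal F_i}\rangle$. Applying this to all nodes in turn yields $\langle\mathsf m,1_{\mathcal F}\rangle\ge\mathsf m(N)\ge0$.

(b) Clearly $\lambda$ is a cost function bounded by $1$. If a chordal graph $G$ has a clique $C$ with $\lambda(C)=1$, then $\langle\mathsf m_G,\lambda\rangle\ge1$ by (3). Otherwise $G$ is a $\mathcal K$-graph and $\lambda=\mu/\tau$ on its complete sets, which gives the same inequality. The complete graph then shows that $\lambda(N)=1$, so $\lambda\in\mathsf P$. On $\mathcal K$, the difference $\mu/\tau-\lambda$ agrees with the cost function $\max\{\mu/\tau-1,0\}$, and (a) applies. ∎

**Lemma 3 (upper bound)** *For all $n\ge2$ and $q\ge1$, one has $\Gamma(n,q)\le1+(n-1)/q$.*

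**Proof** We use the standard device of rounding with a common shift. Let $\lambda\in\mathsf P$ and $\mathsf m\in R_q$. For $\theta\in[0,1)$, consider the integer-valued cost function
$$\mu_\theta:=\lfloor(n+q-1)\lambda+\theta\rfloor.$$
Rounding lowers each of the $n$ terms in (2) by less than $1$. Hence every chordal graph has $\mu_\theta$-cost greater than $q-1$, and therefore at least $q$.

Lemma 2(b), with $\mathcal K=\mathcal P(N)$ and $\tau=q$, gives a point $\lambda_\theta\in\mathsf P$ whose denominator divides $q$. Thus $1\le\langle\mathsf m,\lambda_\theta\rangle\le\langle\mathsf m,\mu_\theta\rangle/q$. Since $\int_0^1\mu_\theta\,d\theta=(n+q-1)\lambda$, integration gives $\langle\mathsf m,\lambda\rangle\ge q/(n+q-1)$. ∎

By Lemma 2, for every cost function $\mu$, every complex $\mathcal K$ and every $\mathsf m\in R_q$ supported by $\mathcal K$,

$$
\min\{\langle\mathsf m_G,\mu\rangle:\ G\text{ is a }\mathcal K\text{-graph}\}\;\le\;\Gamma(n,q)\cdot\langle\mathsf m,\mu\rangle.\tag{5}
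$$

Taking $\mu\in\mathsf P$ and $\mathcal K=\mathcal P(N)$ shows that no smaller factor works. So $\Gamma(n,q)$ is the worst-case integrality gap of $R_q$ for cost functions.

The next example shows that Lemma 3 is almost attained for the clutter inequalities.

**Example 1** Let $g\ge3$ and $t\ge1$. Let $N$ consist of

- a *centre* $z$,
- a *link* $b_{vw}$ for every two-element subset $\{v,w\}$ of $\{1,\dots,2g\}$,
- disjoint groups $X_1,\dots,X_g$ of at least $t$ *satellites* each.

Put $X_{w+g}:=X_w$ for $w\le g$, and $A_w:=\{b_{vw}:v\ne w\}$ for $w\le2g$. Define $\mathsf m$ by
$$
\langle\mathsf m,\mu\rangle:=\mu(z)+\frac12\sum_{w=1}^{2g}\Big[\mu(A_w\mid z)+\sum_{x\in X_w}\mu(x\mid A_w)\Big].
$$
Every node other than $z$ lies in exactly two of the sets $A_w\cup X_w$, so $\mathsf m\in\mathsf A$. The vector $\mathsf m$ is supported by the complex $\mathcal K$ generated by the sets $A_w\cup z$ and $A_w\cup x$ with $x\in X_w$. In particular, $\mathsf m(N)=0$.

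Let $\mu$ be a zero-one point of $\mathsf P$, and choose $i$ with $\mu(i)=1$. All terms above are non-negative, so $\langle\mathsf m,\mu\rangle\ge1$ if $\mu(z)=1$. If $\mu(z)=0$, the $w$-th bracket is at least $\mu(A_w\cup x)$ for every $x\in X_w$. The two brackets with $i\in A_w\cup X_w$ are then both at least $1$. Hence $\mathsf m\in R_1$.

Now let $\mu^*$ be the indicator of the filter generated by the centre, the individual satellites and the sets $A_w$. Then $\langle\mathsf m,\mu^*\rangle=1$.

In a $\mathcal K$-graph, no three sets $A_u,A_v,A_w$ are all complete, because $\{b_{uv},b_{vw},b_{uw}\}\notin\mathcal K$. So for at least $g-2$ groups, neither of the two corresponding sets is complete. For a satellite $x$ in such a group, $\mathrm{pa}(x)$ is a proper subset of some $A_w$, and $\mu^*(x\mid\mathrm{pa}(x))=1$. By (2) and (5), $\Gamma(n,1)\ge(g-2)t$.

For large $n$, take $g=\lfloor n^{1/3}\rfloor$ and groups of nearly equal size. This gives
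$$n-O(n^{2/3})\le\Gamma(n,1)\le n.$$

The vector in Example 1 can be cut off by looking at only three groups. To withstand larger denominators, we use about $q$ centres and arrange the links so that no obstruction is visible on a small fraction of the groups. This leads to the main result, proved in Appendix A.

**Theorem 4 (lower bound)** *For every $\varepsilon>0$ there is $\delta>0$ such that, whenever $1\le q\le\delta n$, some $\mathsf m\in R_q$ has both of the following properties.*

(i) *For every $M\subseteq N$ with $2\le|M|\le\delta n$, the components $\mathsf c(S)$, $\emptyset\ne S\subseteq M$, form a convex combination of characteristic imsets of chordal graphs over $M$.*

(ii) *Some vertex $\lambda$ of $\mathsf P$ satisfies $\langle\mathsf m,\lambda\rangle\le(1+\varepsilon)\,q/n$.*

By (i), the vector satisfies every valid inequality for $D_N$ that involves only the components $\mathsf c(S)$ within a set of at most $\delta n$ nodes, whatever its coefficients.

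**Corollary 5 (size of the gap)** *One has $\Gamma(n,q)=(1+o(1))\,n/q$ uniformly as $q/n\to0$. Over all $n\ge2$ and $q\ge1$, one has $\Gamma(n,q)=\Theta(1+n/q)$.*

**Proof** The first claim combines Lemma 3 with Theorem 4(ii). For the second, fix $\delta$ for $\varepsilon=1$. Use the same two results if $q\le\delta n$, and Lemma 3 together with $\Gamma(n,q)\ge1$ otherwise. ∎

## 4. Conclusion: the gap in maximum likelihood learning

The cost functions used so far were designed for the purpose. We finish by showing that a gap of the same order arises from data.

Given a data set on discrete variables indexed by $N$, let $h(T)$ be the entropy of the empirical distribution of the variables in $T$. This is a cost function. The maximized log-likelihood per record of the decomposable model $G$ equals $-\langle\mathsf m_G,h\rangle$; see (Lauritzen, 1996) or (Srebro, 2003). Let $\mathcal K_\ell$ be the complex of sets with at most $\ell$ elements. Maximum likelihood learning with clique size limit $\ell$ minimizes $\langle\mathsf m_G,h\rangle$ over $\mathcal K_\ell$-graphs.

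**Theorem 6 (gap for the likelihood)** *There is an absolute constant $C$ with the following property. If $\ell\ge3$, $q\ge1$ and $n\ge C\ell^2q$, then there are a data set over $N$ and a vector $\mathsf m\in R_q$ supported by $\mathcal K_\ell$ such that*
$$
\langle\mathsf m_G,h\rangle\;\ge\;\frac{n}{C\ell^2q}\cdot\langle\mathsf m,h\rangle\;>\;0\qquad\text{for every }\mathcal K_\ell\text{-graph }G.
$$

The proof is in Appendix B. For fixed $\ell$, the order $n/q$ is the largest possible, by (5) and Lemma 3.

The condition $\ell\ge3$ is necessary. Suppose that $\mathsf m\in R_1$ is supported by $\mathcal K_2$. Then $\mathsf c\ge0$ by Lemma 2(a). For non-empty $M\subseteq N$, the clutter inequality for the filter of sets meeting $M$ reads $\sum_{\{i,j\}\subseteq M}\mathsf c(\{i,j\})\le|M|-1$, the sum being over pairs. These constraints describe the convex hull of forests (Edmonds, 1971), so there is no gap.

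Two questions remain open. The variables in Theorem 6 have a number of states that grows with $n$, and we have not determined the gap for binary data. For $q$ much larger than $n$, we do not know whether $\Gamma(n,q)-1$ is really of order $n/q$.

## Appendix A. Proof of Theorem 4

We begin with two lemmas that are also used in Appendix B.

**Lemma 7 (membership test)** *Let $\mathsf m\in\mathsf A$ and $\mathsf m(N)\ge0$. Suppose that, for every integer-valued cost function $\mu$ with $\langle\mathsf m,\mu\rangle<q$, some chordal graph costs at most $\langle\mathsf m,\mu\rangle$. Then $\mathsf m\in R_q$.*

**Proof** Suppose that $\lambda\in\mathsf P$ has denominator $p\le q$ and $\langle\mathsf m,\lambda\rangle<1$. The hypothesis for $\mu=p\lambda$ gives a chordal graph $G$ with $\langle\mathsf m_G,\lambda\rangle<1$. This contradicts $\lambda\in\mathsf P$. ∎

The second lemma is the construction of Erdős (1962), with the constants we need. We call the vertices of its graph *sites*, to distinguish them from the nodes in $N$.

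**Lemma 8 (locally colourable graphs)** *Let $0<\beta\le\frac12$, $d:=4/\beta^2$ and $\gamma:=\beta^4/100$. For every integer $g\ge d$ there is a graph $W=(V,E)$ with $g$ sites and at most $dg$ edges such that*

- *every independent set has fewer than $\beta g$ sites, and*
- *every set of at most $\gamma g$ sites induces a $4$-colourable subgraph.*

**Proof** Include each edge independently with probability $d/g$. By Markov's inequality, there are more than $dg$ edges with probability less than $\frac12$.

An independent set of size $s=\lceil\beta g\rceil\ge2$ exists with probability at most
$$2^g\exp\big(-ds^2/(4g)\big)\le(2/e)^g<\tfrac16.$$

The probability that, for some $1\le s\le\gamma g$, some $s$ sites span at least $2s$ edges is at most
$$
\sum_{1\le s\le\gamma g}\Big(\frac{eg}{s}\Big)^{s}\Big(\frac{es}{4}\Big)^{2s}\Big(\frac dg\Big)^{2s}
=\sum_{1\le s\le\gamma g}\Big(\frac{e^3s}{\beta^4g}\Big)^s\le\sum_{s\ge1}4^{-s}=\frac13.
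$$

So some graph avoids all three events. In it, every non-empty subgraph on at most $\gamma g$ sites has a site of degree at most $3$. Such subgraphs are $4$-colourable by induction. ∎

**Proof of Theorem 4**

*Parameters.* Choose $\alpha\in(0,\frac14)$ with $1/(1-4\alpha)\le1+\varepsilon$. For an integer $k\ge4$, put $\beta:=\alpha/k$ and take $d,\gamma$ from Lemma 8. Since $\gamma$ decreases only polynomially in $k$, we can fix $k$ so that $(1-\alpha)^k\le\gamma/8$. Put
$$
\eta:=\frac{\alpha}{k(d+2)+2},\qquad\delta:=\frac{\gamma\eta}{4(k+4)}.
$$

Given $1\le q\le\delta n$, let $g:=\lfloor\eta n\rfloor$ and $r:=\lfloor q/(1-\alpha)\rfloor$. Since $\eta n\ge1$, we have $g\ge\eta n/2$, and so

$$
\gamma g\;\ge\;2(k+4)\,\delta n\;\ge\;2(k+4)\,q.\tag{6}
$$

In particular, $g\ge d$ and $1\le r\le2q\le g$. Let $W=(V,E)$ be the graph from Lemma 8.

*The centres.* Let $Z$ be a set of $r$ nodes, called centres. We choose $z_{ua}\in Z$, for $u\in V$ and $a\in\mathbb Z_k$, so that

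$$
\big|\{u\in V:\ z_{ua}\in Q\text{ for all }a\}\big|<\gamma g/2\qquad\text{whenever }Q\subseteq Z,\ |Q|<q.\tag{7}
$$

To see that this is possible, choose them independently and uniformly. For a fixed $Q$, one has $|Q|/r\le(q-1)/r\le1-\alpha$. The count $\xi$ in (7) is therefore binomial with success probability at most $\gamma/8$. Hence
$$\mathbb E\,2^{\xi}\le(1+\gamma/8)^g\le2^{\gamma g/4},$$
and $\Pr(\xi\ge\gamma g/2)\le2^{-\gamma g/4}\le2^{-4q}$ by (6). There are at most $2^{2q}$ sets $Q$, so a suitable choice exists.

*The links and satellites.* Introduce a link $b_{ea}$ for every $e\in E$ and $a\in\mathbb Z_k$. Introduce also two *private* links for every pair $(u,a)\in V\times\mathbb Z_k$. Let $A_{ua}$ consist of the two private links of $(u,a)$ and the links $b_{ea}$ with $u\in e$. Let $B$ be the set of all links. Each $b\in B$ lies in $\rho(b)\in\{1,2\}$ of the sets $A_{ua}$, and $|B|\le k(d+2)g$.

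The remaining nodes of $N$ are satellites. Split them into groups $X_u$, $u\in V$, each of size at least $t:=\lfloor(n-r-|B|)/g\rfloor$. The choice of $\eta$ gives
$$gt\ge n-r-|B|-g\ge(1-\alpha)n.$$

*The vector.* Put
$$f_\mu(u,a):=\mu(A_{ua}\mid z_{ua})+\sum_{x\in X_u}\mu(x\mid A_{ua}),$$
and define $\mathsf m$ by

$$
\langle\mathsf m,\mu\rangle:=\sum_{z\in Z}\mu(z)+\sum_{b\in B}\Big(1-\frac{\rho(b)}k\Big)\mu(b)+\frac1k\sum_{u\in V}\sum_{a\in\mathbb Z_k}f_\mu(u,a).\tag{8}
$$

Substituting $\mu=\chi_i$ for a centre, a link or a satellite $i$ gives $1$ in each case, so $\mathsf m\in\mathsf A$. The vector is supported by the complex $\mathcal K$ generated by the singletons, the sets $A_{ua}\cup z_{ua}$, and the sets $A_{ua}\cup x$ with $x\in X_u$. In particular, $\mathsf m(N)=0$.

*Chordal graphs for a small set of sites.* Write $N_u:=X_u\cup\bigcup_aA_{ua}$. Let $U\subseteq V$ have at most $\gamma g$ sites, and let $\varphi:U\to\mathbb Z_k$ be a proper colouring of the subgraph induced by $U$. For each $s\in\mathbb Z_k$, the sets $A_{u,\varphi(u)+s}$, $u\in U$, are pairwise disjoint. Build a chordal graph $G_s$ as follows.

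1. Start with the centres, with no edges between them.
2. For $u\in U$ and $a=\varphi(u)+s$, add the nodes of $A_{ua}$ one at a time so that $A_{ua}\cup z_{ua}$ becomes complete. Then add each $x\in X_u$, joined to $A_{ua}$.
3. Add all other nodes as isolated nodes.

By (2), the nodes added for $u$ in step 2 cost $f_\mu(u,\varphi(u)+s)$ in total.

Suppose that a set function $\mu$ satisfies $\mu(i)=0$ whenever $i\in N_u$ for some $u\notin U$. Then the satellites in step 3 cost nothing. If a link $b$ has $\mu(b)\ne0$, then all sets $A_{ua}$ containing it have $u\in U$. Each of them is used for exactly one $s$, and no two for the same $s$. So $b$ is isolated in exactly $k-\rho(b)$ of the graphs. Therefore

$$
\frac1k\sum_{s\in\mathbb Z_k}\langle\mathsf m_{G_s},\mu\rangle=\langle\mathsf m,\mu\rangle-\frac1k\sum_{u\notin U}\sum_{a\in\mathbb Z_k}f_\mu(u,a).\tag{9}
$$

*Property (i).* Given $M$, let $U:=\{u:N_u\cap M\ne\emptyset\}$. By (6), $|U|\le2|M|\le\gamma g$. For $\emptyset\ne S\subseteq M$, apply (9) to $\mu=\chi_S$. The last sum vanishes, so $\mathsf c(S)=\frac1k\sum_s\mathsf c_{G_s}(S)$. The subgraphs of the $G_s$ induced by $M$ are chordal, which proves (i).

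*Membership in $R_q$.* Let $\mu$ be an integer-valued cost function with $\langle\mathsf m,\mu\rangle<q$. All terms in (8) are non-negative. Call a node $i$ *active* if $\mu(i)\ge1$. The set $Q$ of active centres has fewer than $q$ elements.

Let $U$ be the set of sites $u$ for which $N_u$ contains an active node. Each $u\in U$ falls under one of three cases.

- $N_u$ contains an active link. Links have coefficients at least $\frac12$ in the second sum of (8), so fewer than $2q$ of them are active. This case covers fewer than $4q$ sites.
- $X_u$ contains an active satellite $x$, and $z_{ua}\notin Q$ for some $a$. Then
$$f_\mu(u,a)\ge\mu(A_{ua})+\mu(x\mid A_{ua})\ge\mu(x)\ge1.$$
By (8), this case covers fewer than $kq$ sites.
- One has $z_{ua}\in Q$ for all $a$. By (7), this case covers fewer than $\gamma g/2$ sites.

Thus $|U|\le\gamma g$ by (6). Now (9) shows that some $G_s$ costs at most $\langle\mathsf m,\mu\rangle$. By Lemma 7, $\mathsf m\in R_q$.

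*Property (ii).* Let $\mu^*$ be the indicator of the filter generated by the individual centres, the individual satellites and the sets $A_{ua}$. Because of the private links, $\mu^*$ vanishes on every proper subset of a set $A_{ua}$, and in particular on single links. Also $f_{\mu^*}=0$. Hence $\langle\mathsf m,\mu^*\rangle=r$.

Let $G$ be a $\mathcal K$-graph, and put $V_a:=\{u:A_{ua}\text{ is complete in }G\}$. We claim that $V_a$ induces a forest in $W$.

Suppose that it contains a cycle with edges $e_1,\dots,e_j$. Then $b_{e_1a},\dots,b_{e_ja}$ is a cycle in $G$. A non-empty set of these links lies in $\mathcal K$ only if the corresponding edges have a common site. For $j=3$ we obtain a complete set outside $\mathcal K$. For $j\ge4$ we obtain a chordless cycle. Both are impossible, which proves the claim.

A forest is the union of two independent sets, so $|V_a|<2\beta g$. Hence at least $(1-2\alpha)g$ sites lie in no $V_a$. Let $u$ be such a site and let $x\in X_u$. Since $\mathrm{pa}(x)\cup x\in\mathcal K$, the set $\mathrm{pa}(x)$ is contained in some $A_{ua}$. It is complete, so the containment is proper, and $\mu^*(x\mid\mathrm{pa}(x))=1$. By (2),
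$$
\langle\mathsf m_G,\mu^*\rangle\ge(1-2\alpha)\,gt\ge(1-3\alpha)\,n.
$$

Lemma 2(b) now gives $\lambda\in\mathsf P$ with
$$
\langle\mathsf m,\lambda\rangle\le\frac{r}{(1-3\alpha)n}\le\frac{q}{(1-4\alpha)n}\le(1+\varepsilon)\,\frac qn.
$$
Since $\mathsf P$ is a polytope, one of its vertices satisfies the same bound. ∎

## Appendix B. Proof of Theorem 6

**Proof** Take $\beta=\frac1{12}$ and the corresponding constants $d,\gamma$ from Lemma 8. Put $L:=\lceil2/\gamma\rceil$, $C:=288\,d^2L$ and $g:=Lq$. Then $g\ge d$. Let $W=(V,E)$ be the graph from that lemma.

*The nodes.* Take a set $Y$ of $\ell-3$ nodes. For every site $u$, take a new block $H_u$ of four nodes, and label its six two-element subsets $A_{ua}$, $a\in\mathbb Z_6$. Let $G_{ua}$ be the chordal graph over $H_u$ whose only missing edge is $A_{ua}$.

The remaining nodes form the set $X$ of satellites. Split it into $J:=6|E|\le6dg$ groups $X_{ea}$ of nearly equal size, where $e\in E$ and $a\in\mathbb Z_6$. The assumption on $n$ implies $n\ge2(\ell+4g+J)$, so every group has at least $t:=n/(2J)$ members.

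*The vector.* For a set function $\mu$, put $\mu_Y:=\mu(\,\cdot\mid Y)$ and
$$
F_\mu(u):=\frac16\sum_{a}\langle\mathsf m_{G_{ua}},\mu_Y\rangle+\frac12\sum_{e\ni u}\ \sum_a\sum_{x\in X_{ea}}\mu_Y(x\mid A_{ua}).
$$
Define $\mathsf m$ by
$$\langle\mathsf m,\mu\rangle:=\mu(Y)+\sum_{u\in V}F_\mu(u).$$
Substituting $\mu=\chi_i$ shows that $\mathsf m\in\mathsf A$. The vector is supported by $\mathcal K_\ell$, so $\mathsf m(N)=0$.

*Membership in $R_q$.* Let $\mu$ be an integer-valued cost function with $\langle\mathsf m,\mu\rangle<q$. All terms above are non-negative. Call a satellite $x$ *active* if $\mu_Y(x)\ge1$. Let $U$ consist of the ends of those edges $e$ for which some $X_{ea}$ contains an active satellite.

Let $x\in X_{ea}$ be active and let $u\in e$. The pair $A_{ua}$ is complete in five of the six graphs over $H_u$. So (3) gives
$$
F_\mu(u)\ge\tfrac56\,\mu_Y(A_{ua})+\tfrac12\,\mu_Y(x\mid A_{ua})\ge\tfrac12\,\mu_Y(x)\ge\tfrac12.
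$$
Hence $|U|<2q\le\gamma g$, and there is a map $\varphi:V\to\mathbb Z_6$ that colours $U$ properly.

Choose $s\in\mathbb Z_6$ uniformly and build a random chordal graph. Start with the complete graph over $Y$. Add the graphs $G_{u,\varphi(u)+s}$, $u\in V$, with all their nodes joined to $Y$. Join each inactive satellite to $Y$ only, at zero cost.

For an active $x\in X_{ea}$ with $e=\{u,v\}$, at most one of the edges $A_{ua},A_{va}$ is missing, because $\varphi(u)\ne\varphi(v)$. Choose uniformly one that is present, and join $x$ to it and to $Y$. Each of the two is chosen with probability $\frac16+\frac46\cdot\frac12=\frac12$.

By (2), the expected cost of this graph is at most $\langle\mathsf m,\mu\rangle$. Lemma 7 gives $\mathsf m\in R_q$.

*The data.* Let $\mathbb F$ be a finite field with at least $n$ elements, and measure entropy in units of $\log|\mathbb F|$. Independently for every group $X_{ea}$, do the following.

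- Draw a uniformly random polynomial $p_{ea}$ over $\mathbb F$ of degree less than $\ell$. The satellites in $X_{ea}$ receive its values at distinct points.
- For each of the two sites $u\in e$, write $p_{ea}$ as a sum of $\ell-1$ polynomials of degree less than $\ell$, called *shares*. Choose the two decompositions uniformly, and independently given $p_{ea}$. Each node of $Y\cup A_{ua}$ receives one share of the decomposition for $u$.

The variable at a node is the list of everything it receives. The underlying sample space is finite and uniform. Taking one record for each outcome gives a data set with exactly this empirical distribution.

Call a set *special* if it has the form $Y\cup A_{ua}\cup x$ with $u\in e$ and $x\in X_{ea}$. Special sets have $\ell$ elements. We claim that, for $|T|\le\ell$,

$$
h(T)=\sum_{i\in T}h(i)-\begin{cases}1&\text{if }T\text{ is special},\\0&\text{otherwise}.\end{cases}\tag{10}
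$$

By independence, it suffices to consider what $T$ receives from one group $X_{ea}$, where $e=\{u,v\}$. The set $Y\cup A_{ua}\cup A_{va}$ has $\ell+1$ elements, so $T$ holds all shares of at most one decomposition. We use three facts.

- The shares in a proper part of a decomposition are independent and uniform, and jointly independent of $p_{ea}$ and the other decomposition.
- The shares of a whole decomposition are independent and uniform, and they determine $p_{ea}$.
- The values of $p_{ea}$ at any $\ell$ distinct points are independent and uniform.

So a dependence occurs only if $T$ holds a whole decomposition and a satellite of the same group. In that case exactly one unit of entropy is lost. This proves (10).

Each share has entropy $\ell$ and each satellite has entropy $1$. Hence
$$\sum_{i\in N}h(i)=2\ell(\ell-1)J+|X|.$$
By (10), every $\mathsf m'\in\mathsf A$ supported by $\mathcal K_\ell$ satisfies

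$$
\langle\mathsf m',h\rangle=2\ell(\ell-1)J+|X|-\sum_{T\text{ special}}\mathsf m'(T).\tag{11}
$$

Our vector $\mathsf m$ equals $\frac12$ on each of the $2|X|$ special sets. Thus $\langle\mathsf m,h\rangle=2\ell(\ell-1)J>0$.

*The cost of a graph.* Let $G$ be a $\mathcal K_\ell$-graph. For $\mathsf m'=\mathsf m_G$, the last sum in (11) counts the special sets that are complete in $G$.

A group $X_{ea}$, with $e=\{u,v\}$, contributes at most $|X_{ea}|+1$ of them. Otherwise two of its satellites would each have both of their special sets complete. These two satellites are non-adjacent, since $G$ has no complete set of size $\ell+1$. In a chordal graph, the common neighbours of two non-adjacent nodes form a complete set. Here they include the $\ell+1$ nodes of $Y\cup A_{ua}\cup A_{va}$, a contradiction.

Next, $Y\cup H_u$ has $\ell+1$ nodes and so is not complete. Hence every site $u$ has a colour $\psi(u)\in\mathbb Z_6$ such that $Y\cup A_{u,\psi(u)}$ is not complete. Deleting one end of each monochromatic edge of $W$ leaves six independent sets, and thus fewer than $g/2$ sites. So there are more than $g/2$ monochromatic edges. If both ends of $e$ have colour $a$, the group $X_{ea}$ contributes no complete special set.

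The last sum in (11) is therefore at most $|X|+J-gt/2$, which gives $\langle\mathsf m_G,h\rangle\ge gt/2=gn/(4J)$. Finally,
$$
\frac{\langle\mathsf m_G,h\rangle}{\langle\mathsf m,h\rangle}\ge\frac{gn}{8\ell^2J^2}\ge\frac{n}{288\,d^2\ell^2g}=\frac{n}{C\ell^2q}.\qquad∎
$$
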